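\documentclass[aps,twocolumn,nofootinbib,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\opN}{\mathcal N}
\newcommand{\opO}{\mathcal O}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Four choices decide the memory of a Barab\'asi list of two tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A list of two tasks generates a sequence of choices between the new task and the old one. We determine when these choices are independent, for independent identically distributed tasks, a list started afresh, and any fixed selection rule that ignores the age of the tasks. The solutions form one family: strict priority classes of geometrically decreasing size with fair ties, including the random and the extremal rule as end points. Independence of the first four choices already forces this form, while that of the first three does not. A finite Markov order or a finite range of dependence also forces it. For the Barab\'asi rule with $0<p<1$ we show that the sequence is exactly a concatenation of independent pieces of the extremal transient. For three or more tasks, conditional independence of the priorities given the history fails within two steps, unless the rule leaves the distribution of the list unchanged.
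\end{abstract}
\maketitle

Priority queues are a standard explanation for the long waiting times found in human activity \cite{Barabasi}. The priorities in such models are hidden. An observer sees only which task is executed at each step, and the successive choices are in general correlated, because a task that has been passed over is likely to be one that will be passed over again. It is then natural to ask which ways of choosing produce no correlation at all, and how much of the hidden rule the visible choices reveal.

In the Barab\'asi model a list holds $L$ tasks with independent random priorities. One task is executed and replaced at each step: the most urgent one with probability $p$, and a uniformly chosen one otherwise. The stationary state was solved for $L=2$ by V\'azquez \cite{Vazquez}, and stationary priority distributions for all $L$ were found by Anteneodo \cite{Anteneodo}. Gabrielli and Caldarelli \cite{GC} followed the transient for $L=2$ by means of Run Time Statistics (RTS) \cite{Marsili}. They coded a history as a {\em selection path}, a word in the letters $N$ (new task executed) and $O$ (old task executed), and computed the density $p_O(x,t)$ of the old priority conditional on the path. They noticed that this density is the same for all paths when $p=1$, but not when $0<p<1$. At $p=1$ the letters are therefore independent. This is R\'enyi's theorem on record indicators \cite{Renyi}, as pointed out by Komj\'athy, Simon and V\'ag\'o \cite{KSV}, who also studied the stationary state of more general monotone rules.

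Here we ask for which rules the observation of \cite{GC} holds, and we answer the question completely for two tasks and age-independent rules. We do not assume that the rule is monotone, or even that the tasks can be ordered. The answer is a converse to R\'enyi's theorem in which the comparison itself is the unknown; in the classical converses the comparison is fixed and the distributions vary \cite{Nevzorov}. The main tool is a linear inequality among the weights of paths of length at most four, which is saturated exactly by the rules that obey a strict scale of priorities with fair ties. We then describe the memory of the Barab\'asi rule for $0<p<1$, and finally we show why the product form used by RTS is special to $L=2$.

Let each task carry a type $x$, drawn independently from a probability measure $\rho$ on an arbitrary space. We write $dx$ for $\rho(dx)$ and $\av f=\int dx\,f(x)$, and statements about types are meant almost everywhere. A {\em rule} is a measurable function $\eta(x,y)\in[0,1]$, the probability of executing $x$ when the other task is $y$, with
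\begin{equation}
\eta(x,y)+\eta(y,x)=1 .
\label{rule}
\end{equation}
Such functions are known in combinatorics as tournament kernels \cite{Thornblad}. The list starts with two fresh tasks, one of which is called old. The probability that $x$ survives against a fresh task is
\[
z(x)=\int dy\,\eta(y,x),
\]
and we call it the {\em score} of $x$. The two RTS updates of \cite{GC}, without their normalization, are the operators
\begin{equation}
\opN f=zf,\qquad \opO f(x)=\int dy\,\eta(y,x)f(y)
\label{ops}
\end{equation}
on real square integrable functions. To a path $w$ we attach a function $f_w$ by $f_\emptyset=1$, $f_{wN}=\opN f_w$ and $f_{wO}=\opO f_w$. The weight of the path is $P(w)=\av{f_w}$. If $w$ has length $t$, the conditional density of the old task with respect to $\rho$ is $p_O(x,t)=f_w(x)/P(w)$.

Since $\opN1=\opO1=z$, the first letter is a fair coin independent of all the others. Equation (\ref{rule}) gives
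\begin{equation}
\av{f\,\opO g}+\av{g\,\opO f}=\av f\av g ,
\label{skew}
\end{equation}
so that $\av z=1/2$ and $\av{\opO f}=\av{(1-z)f}$. The integral of $\eta$ over $E\times E$ equals $\rho(E)^2/2$ for any set $E$. Hence neither $z$ nor $1-z$ can vanish on a set of positive measure, and every path has positive weight.

We call a rule a {\em ladder} if, of two tasks with different scores, the one with the smaller score is always executed. A {\em geometric ladder} of ratio $0\le r<1$ is defined as follows. The types are divided into classes $C_0,C_1,\dots$ with $\rho(C_k)=(1-r)r^k$. Between different classes, the task of the higher class is always executed. Inside a class the rule is arbitrary but fair, in the sense that $\int_{C_k}dy\,\eta(y,x)=\rho(C_k)/2$ for $x\in C_k$; tossing a coin is the simplest example. For $r=0$ there is only one class, and this case contains the random rule $p=0$. By the geometric ladder of ratio $r=1$ we mean the extremal rule $\eta(x,y)=\theta(u(x)-u(y))$, where $\theta$ is the step function and the priority $u$ is uniformly distributed on $[0,1]$. Our main result is the following.

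\smallskip\noindent
(I) {\em For two tasks, started afresh, and any rule satisfying Eq.~(\ref{rule}), the following are equivalent:

(a) the first four choices are independent;

(b) all the choices are independent;

(c) for some finite $k$, either the path is a Markov chain of order $k$, possibly inhomogeneous in time, or for every $t$ its first $t$ letters are independent of all those after the first $t+k$;

(d) at every time, $p_O(x,t)$ is the same for all paths;

(e) the rule is a geometric ladder of some ratio $r\in[0,1]$.

\noindent In (a), four cannot be replaced by three.}
\smallskip

Clearly (d) implies (b), because the conditional probability of the letter $N$ is $\av{z\,p_O}$, and (b) implies (a) and (c). We prove in turn that (e) implies (d), that (a) implies (e), and that (c) implies (d).

The first implication is an elementary consequence of the lack of memory of the geometric distribution. For $r<1$ the score on $C_k$ is $z_k=r^k(1+r)/2$, and on this class
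\[
\opO z^t=(1-r)\Big[\tfrac12 r^kz_k^t+\sum_{j>k}r^jz_j^t\Big].
\]
Summing the series,
\begin{equation}
\opO z^t=c_t\,z^{t+1},\qquad
c_t=\frac{1-r}{1+r}\;\frac{1+r^{t+1}}{1-r^{t+1}} .
\label{ct}
\end{equation}
For $r=1$ we have $z=1-u$, and the same relation holds with $c_t=1/(t+1)$. By induction $f_w$ is proportional to $z^t$ for every path of length $t$, which is (d). The probability of executing the old task at time $t=0,1,\dots$ is
\begin{equation}
\mu_O(t)=\frac{c_t}{1+c_t}=\frac{1-r}{2}\;\frac{1+r^{t+1}}{1-r^{t+2}} .
\label{mu}
\end{equation}
As $r\to1$ this becomes the value $1/(t+2)$ of \cite{GC}. For $r<1$ it never falls below $(1-r)/2$, so the waiting times have exponentially bounded tails.

For the converse we need the weights of a few short paths. Put
\[
m_j=\av{z^j},\qquad A=\av{z^2\,\opO z},\qquad B=\av{(\opO z)^2}.
\]
The path made of $j$ letters $N$ has weight $m_j$, and Eq.~(\ref{skew}) gives
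\begin{equation}
\begin{aligned}
P(NO)&=\av{\opO z}=\tfrac12-m_2,\\
P(NON)&=\av{z\,\opO z}=\tfrac18,\\
P(NONN)&=A,\\
P(NNON)&=\av{z\,\opO z^2}=\tfrac12m_2-A,\\
P(NOON)&=\av{z\,\opO\opO z}=\tfrac12P(NO)-B .
\end{aligned}
\label{weights}
\end{equation}
Consider the combination
\begin{eqnarray}
D&=&4P(NONN)-P(NOON)\nonumber\\
&&-\,P(NNNN)-\tfrac12P(NN)\nonumber\\
&=&B+4A-m_4-\tfrac14 .
\label{D}
\end{eqnarray}
It can be measured without any access to the types, yet it detects whether they are served according to a priority scale.

\smallskip\noindent
(II) {\em For two tasks, started afresh, and any rule satisfying Eq.~(\ref{rule}),
\begin{equation}
D\ \ge\ \iint dx\,dy\;\eta(x,y)\,[z(x)-z(y)]_+^3 ,
\label{ineq}
\end{equation}
where $[s]_+=\max(s,0)$. Moreover $D=0$ if and only if the rule is a ladder.}
\smallskip

To prove this we adapt the classical count of circular triads by means of scores \cite{Kendall}, giving each triad a weight. Write $\eta_{xy}=\eta(x,y)$ and $z_x=z(x)$, and define
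\begin{equation}
\Delta=\iiint dx\,dy\,dv\;\eta_{xy}\eta_{yv}\eta_{vx}\,(z_x-z_y)^2 .
\label{Delta}
\end{equation}
When three tasks are compared in pairs, either the outcomes form a cycle or exactly one task survives both of its comparisons. Therefore
\begin{eqnarray*}
&&\eta_{xy}\eta_{yv}\eta_{vx}+\eta_{yx}\eta_{vy}\eta_{xv}\\
&&\qquad=1-\eta_{yx}\eta_{vx}-\eta_{xy}\eta_{vy}-\eta_{xv}\eta_{yv}.
\end{eqnarray*}
Multiply this identity by the symmetric function
\begin{eqnarray*}
Q&=&\tfrac12\left[(z_x-z_y)^2+(z_y-z_v)^2+(z_v-z_x)^2\right]\\
&=&z_x^2+z_y^2+z_v^2-z_xz_y-z_yz_v-z_vz_x
\end{eqnarray*}
and integrate. The left side gives $3\Delta$. On the right side the term $1$ gives $3(m_2-1/4)$, and each of the three products gives
\[
m_4+2\av{z\,\opO z^2}-2A-B=m_4+m_2-4A-B .
\]
Hence $\Delta=B+4A-m_4-1/4=D$.

Next, $\eta_{yv}\eta_{vx}\ge\eta_{yv}+\eta_{vx}-1$, because both factors lie in $[0,1]$. Integrating over $v$, and using that the left side is nonnegative,
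\[
\int dv\,\eta_{yv}\eta_{vx}\ge[z_x-z_y]_+ .
\]
Inserting this in Eq.~(\ref{Delta}) proves Eq.~(\ref{ineq}). If $D=0$, it follows that $\eta_{xy}=0$ whenever $z_x>z_y$, so the rule is a ladder. Conversely, in a ladder the product $\eta_{xy}\eta_{yv}\eta_{vx}$ is positive only if $z_x\le z_y\le z_v\le z_x$, and then $\Delta=0$. This proves (II).

The closest earlier statement known to us is that a tournament kernel is the extremal one if and only if $m_2=1/3$ \cite{Thornblad}. That criterion requires the absence of cycles. Statement (II) tolerates arbitrary cycles among tasks of equal score and excludes all the others. The idea of forcing a whole kernel by finitely many averages comes from the theory of quasi-randomness and of graph limits \cite{ChungGraham,LS}.

Suppose now that (a) holds. Let $c$ and $d$ be the odds of $O$ against $N$ at the second and at the third choice. Replacing an $N$ by an $O$ in one of these places multiplies the weight of a path of length at most four by $c$ or by $d$. With Eq.~(\ref{weights}) this gives
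\begin{gather}
\tfrac12-m_2=c\,m_2,\quad \tfrac18=c\,m_3,\quad m_2=(1+d)\,m_3,
\label{three}\\
\begin{gathered}
A=c\,m_4,\qquad \tfrac12m_2-A=d\,m_4,\\
\tfrac12c\,m_2-B=cd\,m_4 .
\end{gathered}
\label{four}
\end{gather}
From Eq.~(\ref{four}) we get $m_2/2=(c+d)m_4$, and then $B=c^2m_4$. Thus $\av{(\opO z-cz^2)^2}=B-2cA+c^2m_4=0$, that is,
\begin{equation}
\opO z=c\,z^2 .
\label{square}
\end{equation}
From Eq.~(\ref{three}) we get $(1+c)m_2=1/2$ and $1+d=4c/(1+c)$. The latter reads $(1+c)(c+d)=c^2+4c-1$. Consequently
\[
B+4A-m_4=(1+c)(c+d)\,m_4=\tfrac12(1+c)\,m_2=\tfrac14 .
\]
So $D=0$, and by (II) the rule is a ladder.

It remains to find the sizes of its classes. Let $F(s)=\rho\{z<s\}$ and $\omega(s)=\rho\{z=s\}$. In a ladder a task $x$ of score $s$ survives against all smaller scores and against no larger one, so
\[
s=F(s)+\int_{z(y)=s}dy\,\eta(y,x).
\]
If $\omega(s)=0$ the last integral vanishes. If $\omega(s)>0$ it is constant on the level set $\{z=s\}$, and by Eq.~(\ref{rule}) its mean there is $\omega(s)/2$. In both cases ties are fair, and at almost every $x$, with $s=z(x)$,
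\begin{equation}
s=F(s)+\tfrac12\omega(s).
\label{mid}
\end{equation}
The tasks in $E=\{z<s\}$ can survive only against tasks in $E$. Hence the integral of $z$ over $E$ equals that of $\eta$ over $E\times E$, which is $F(s)^2/2$. It follows that
\[
\opO z(x)=\tfrac12F(s)^2+\tfrac12s\,\omega(s)=\tfrac12s^2+\tfrac18\omega(s)^2 .
\]
Comparison with Eq.~(\ref{square}) shows that $c\ge1/2$ and
\begin{equation}
\omega(z)=\kappa z,\qquad \kappa=\sqrt{8c-4}.
\label{kappa}
\end{equation}

If $\kappa=0$ the distribution of $z$ has no atoms. Then $z=F(z)$ is uniform, and the rule is the extremal one with $u=1-z$. If $\kappa>0$, almost every value of $z$ is an atom. By Eqs.~(\ref{mid}) and (\ref{kappa}), the atom $s$ corresponds to the interval
\[
\big(F(s),\,F(s)+\omega(s)\big)=\big(s-\tfrac12\kappa s,\;s+\tfrac12\kappa s\big).
\]
These intervals are disjoint, lie in $(0,1)$ and have total length one. They all have the same ratio $r=(2-\kappa)/(2+\kappa)\in[0,1)$ between their end points. If $r=0$ there is only one of them. If $r>0$, on a logarithmic scale they have equal lengths and cover a half line up to a null set, so they follow each other without gaps. They are therefore the intervals $(r^{k+1},r^k)$, $k\ge0$. The level sets of $z$ are the classes of a geometric ladder, which proves (e).

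The fourth choice is really needed. Take uniform priorities in $[0,1]$ and the extremal rule, but toss a coin when both priorities lie in $[3/68,37/68]$. Then $z=12/17$ on this interval and $z=1-x$ outside it, which gives $m_2=31/96$ and $m_3=31/136$. By Eq.~(\ref{weights}),
\[
P(NON)\,P(NN)=\frac{31}{768}=P(NNN)\,P(NO).
\]
The second and third letters are thus independent, and the first is always independent of the rest. The rule is not a geometric ladder, since the distribution of $z$ has both an atom and a continuous part.

To complete the proof of (I) we show that (c) implies (d). The point is that the law of the future choices determines $p_O$. Let $g$ be a linear combination of the functions $f_w$, and suppose that $\av{Wg}=0$ for every product $W$ of the operators $\opN$ and $\opO$, including the empty one. Then $g$ is orthogonal to the span $V$ of the functions $W^*1$. This space contains the constants and is invariant under the adjoints $\opN^*=\opN$ and $\opO^*$. By Eq.~(\ref{skew}), $\opO f=\av f-\opO^*f$, so $V$ is invariant under $\opO$ as well. Hence $V$ contains every $f_w$, and so $g=0$.

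Now take two paths $w,w'$ of equal length. If the path is Markov of order $k$, the future has the same law after $wN^k$ as after $w'N^k$. By the previous paragraph $z^kf_w$ and $z^kf_{w'}$ are proportional, and since $z>0$ so are $f_w$ and $f_{w'}$. If instead the dependence has range $k$, the same argument gives
\[
(\opN+\opO)^k\left[\frac{f_w}{P(w)}-\frac{f_{w'}}{P(w')}\right]=0 .
\]
But $\opN+\opO$ is injective, because Eq.~(\ref{skew}) yields
\[
\av{f\,(\opN+\opO)f}=\av{zf^2}+\tfrac12\av f^2>0
\]
for $f\ne0$. In both cases (d) follows, and (I) is proved.

We turn to the Barab\'asi rule $\eta(x,y)=p\,\theta(x-y)+(1-p)/2$. It depends only on the order of the priorities, so any continuous $\rho$ can be taken uniform on $[0,1]$. Put $a=(1+p)/2$ and $b=(1-p)/2$, so that $z=a-px$. Three distinct priorities form a cycle with probability $a^2b+ab^2=ab$, and Eq.~(\ref{Delta}) gives
\begin{equation}
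D=\frac{p^2(1-p^2)}{48}.
\end{equation}
By (I) and (II), for $0<p<1$ the path has neither a finite Markov order nor a finite range of dependence. Its memory nevertheless has a simple form.

\smallskip\noindent
(III) {\em For the Barab\'asi rule with $L=2$, continuous priorities and $0<p<1$, started afresh, the selection path has the law of a concatenation of independent identically distributed blocks. The length $T$ of a block is the sum of two independent geometric variables on $\{1,2,\dots\}$, with means $1/a$ and $1/b$. Given $T$, the block consists of the first $T-1$ letters of a path of the $p=1$ model, followed by an $O$.}
\smallskip

Let $S_j=(a^{j+1}-b^{j+1})/p$ for $j\ge-1$. Then $S_{-1}=0$, $S_0=1$ and $S_{j+1}=S_j-abS_{j-1}$. The functions $\varphi_j=(j+1)z^j/S_j$, $j\ge0$, are probability densities. Since $\opO f=a\int_x^1f+b\int_0^xf$, direct integration gives
\[
\opO z^j=\frac{z^{j+1}+abS_{j-1}}{j+1}.
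\]
With $q_j=S_{j+1}/S_j\in(0,1]$, we obtain
\begin{equation}
\begin{aligned}
\opN\varphi_j&=q_j\,\frac{j+1}{j+2}\,\varphi_{j+1},\\
\opO\varphi_j&=q_j\,\frac{1}{j+2}\,\varphi_{j+1}+(1-q_j)\,\varphi_0 .
\end{aligned}
\label{clock}
\end{equation}
These coefficients define a hidden clock $j$, started at zero. With probability $q_j$ the clock advances by one, and it then emits $O$ with probability $1/(j+2)$ and $N$ otherwise, exactly as the extremal model does at time $j$. With probability $1-q_j$ it emits $O$ and returns to zero.

Let $\pi(w,j)$ be the probability that the clock emits $w$ and ends at $j$. Equation (\ref{clock}) and induction on the length of $w$ give $f_w=\sum_j\pi(w,j)\varphi_j$. Hence $P(w)=\sum_j\pi(w,j)$, and the clock emits the selection path with its correct law. The first return to zero takes $n\ge2$ steps with probability $S_{n-2}-S_{n-1}+ab(S_{n-2}-S_{n-3})$ or, more simply, $S_{n-1}-S_n=abS_{n-2}$. This is the law of $T$, and (III) follows.

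The argument also shows that the whole dependence of $p_O$ on the path is through the conditional law of $j$. A block has mean length $1/(ab)$ and contains on average $\sum_{j\ge0}S_j/(j+1)=p^{-1}\ln(a/b)$ letters $O$. Their long time frequency is therefore $(ab/p)\ln(a/b)$, in agreement with \cite{Vazquez}. A different renewal structure was used in \cite{KSV}, where the list restarts whenever a random selection removes the old task. Between those restarts the extremal steps are interrupted by random selections of the new task. In (III) the interruptions are absent, and their entire effect is absorbed into the law of $T$.

Finally we consider $L=n+1\ge3$. RTS describes the old tasks by a product of one-task densities. It is known that extremal selection creates correlations which this product misses \cite{Master,Anteneodo}. One might hope to avoid them with another rule, but this is possible only in a trivial way. A rule is now a function $\eta(y|x_1,\dots,x_n)\ge0$, symmetric in the $x_i$, which gives the probability of executing $y$. It satisfies
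\begin{equation}
\sum_{i=1}^{L}\eta\big(x_i\,\big|\,(x_j)_{j\ne i}\big)=1 .
\label{sum}
\end{equation}
The path records which place of the list is served at each step, and we put $z(x_1,\dots,x_n)=\int dy\,\eta(y|x_1,\dots,x_n)$.

\smallskip\noindent
(IV) {\em Let $L\ge3$, with a list started afresh and a rule as in Eq.~(\ref{sum}). If the surviving tasks are conditionally independent after every path of length one or two, then $z=1/L$. In that case, after every path, they are independent with distribution $\rho$.}
\smallskip

After the first step the survivors have density $Lz$, whichever task was executed. If $z=1/L$ the list is thus again a fresh one, and the second assertion follows by induction.

For the first assertion, independence and symmetry give $Lz=\prod_ig(x_i)$ with $\av g=1$, and $g$ is bounded because $z\le1$. Also $g>0$: if $g$ vanished on a set $E$, integrating Eq.~(\ref{sum}) over $E^L$ would give $\rho(E)^L\le L\int_{E^n}z=0$. Suppose that an old task is executed at the second step. The survivors, with $x_n$ the newest, then have density proportional to $g(x_1)\cdots g(x_{n-1})H$, where
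\[
H(x_1,\dots,x_n)=\int dy\,g(y)\,\eta(y|x_1,\dots,x_n).
\]
By hypothesis $H$ is a product of functions of one variable. It is symmetric and positive, so $LH=K\prod_ih(x_i)$ with $\av h=1$ and $K>0$. Multiply Eq.~(\ref{sum}) by $\prod_{i=1}^L[s+g(x_i)]$ and integrate. With $\alpha=\av{g^2}$ and $\beta=\av{gh}$, the result is the polynomial identity
\begin{equation}
s(s+\alpha)^n+K(s+\beta)^n=(s+1)^{n+1}.
\label{poly}
\end{equation}
Its coefficients give $n\alpha+K=n+1$ and $K\beta^n=1$.

If $g$ is not constant then $\alpha>1$, hence $K<1$ and $\beta>1$. Let $R(s)=s(s+\alpha)^n/(s+\beta)^n$. By Eq.~(\ref{poly}), $R+K$ has a zero of order $n+1$ at $s=-1$. Therefore
\[
\frac{R'(s)}{R(s)}=\frac{(s+\alpha)(s+\beta)+n(\beta-\alpha)s}{s(s+\alpha)(s+\beta)}
\]
has a zero of order $n\ge2$ there. The numerator is a monic quadratic, so it must equal $(s+1)^2$. This gives $\alpha\beta=1$, a contradiction. Hence $g=1$, and (IV) is proved.

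To summarize, for two tasks started afresh and an age-independent rule, the dependence among the choices is either absent or of unbounded range, and the first four choices tell which. The rules without memory are the geometric ladders. Among them only the extremal rule has waiting times with a power law tail, so this tail together with independence of four choices singles out the critical transient of \cite{GC}. The Barab\'asi rule joins the random rule to the extremal one along a different route, on which the path is made of independent pieces of that same transient. For $L\ge3$ we have determined when the old tasks remain conditionally independent of each other. Which rules make the choices independent for such lists is a separate question, which we leave open.

\end{document}
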